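# A nonrandom design with the minimax exponent for regression contrasts under every stationary error sequence

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the model $Y_i=g(x_i)+\varepsilon_i$, where the statistician fixes the points $x_i\in[0,1]$ in advance, in any order and with repetitions allowed. We construct one sequence of points and one estimator $g_n$ with the following property. For every strictly stationary error sequence and every $g$ that is Hölder of some order $\alpha>0$, almost surely,
$$\sup_x|g_n(x)-(g(x)-g(0))|\le n^{-\alpha/(2\alpha+1)}e^{6\sqrt{\log n}}$$
for all large $n$. No moment, martingale, mixing or ergodicity condition is imposed. The exponent cannot be improved in the minimax sense, even for independent normal errors. For uniformly bounded stationary errors, a second design, depending on $n$ and $\alpha$, and a linear estimator of $g-g(0)$ attain the exact minimax order $(\log n/n)^{\alpha/(2\alpha+1)}$ in root mean square.

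**Keywords:** regression function, fixed design, stationary errors, uniform strong convergence, minimax rate, Kakeya set

**MSC 2020:** 62G08, 60F15, 60G10, 62K05

## 1 Introduction

A theorem on the convergence of a regression function estimator usually restricts both the tails of the errors and their dependence. Neither restriction is easy to verify. It is therefore natural to ask which of them are needed for the accuracy that is possible with independent normal errors. We show that, when the order of the observations may be chosen beforehand and the regression function is wanted up to an additive constant, stationarity alone gives this accuracy within a factor $n^{o(1)}$.

### 1.1 Dependent errors and the order of observation

Suppose that at time $i$ we observe
$$Y_i=g(x_i)+\varepsilon_i,\qquad 1\le i\le n, \tag{1.1}$$
at a nonrandom point $x_i$. Priestley and Chao [1] introduced a kernel estimator for this model, with $x_1\le\dots\le x_n$. For independent normal errors and $g$ of smoothness $\alpha$, the optimal rate in the uniform norm is $(\log n/n)^{\alpha/(2\alpha+1)}$; see Stone [2].

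Dependent errors have been treated one class at a time. Tran et al. [3] considered linear processes, and Liang and Jing [4] negatively associated sequences. Chen [5] studied pointwise and uniform strong consistency for martingale difference errors under $r$th or exponential moment conditions. Recently, Matsuoka and Torrent [6] obtained the usual almost sure uniform rate under polynomial strong mixing and more than four moments. Lovas and Tukora [7] used medians of means for mixing data. For the increasing design, Hall and Hart [8] showed that long-range dependence slows the optimal rate.

A random design behaves better; see Csörgő and Mielniczuk [9] and Efromovich [10]. The closest result to ours is that of Yang [11]. For a random design independent of the errors, he showed that the minimax $L_2$ rate is the slower of two rates, one determined by the function class and the other by the dependence. Such results average over the design. They do not provide one realized design that is good for all error laws, a distinction familiar from the return times theorem [12]. Nonrandom designs adapted to specified forms of autocorrelation were studied by Bickel and Herzberg [13] and Kiefer and Wynn [14].

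Starting from the question in [5], we give a nonrandom design that works for all stationary errors. We know of no earlier result giving the optimal exponent in the uniform norm for a nonrandom design under stationarity alone. The difficulty is uniformity in $x$. A spectral argument controls the variance at each point, but a union bound over $J$ points then loses a factor $\sqrt J$, and no exponential inequality is available.

Our solution combines several known devices. We alternate measurements with a reference point, as in Dicke's switching method [15]. We compare the two by a bounded estimating function [16] and take medians over blocks [17]. Calderón's transference idea [18] lets us regard the time origin as uniformly distributed. The main step is to schedule the blocks so that a change of origin changes the direction of a family of parallel lines in a finite vector space. The finite field Kakeya theorem [19–21] then controls all the medians at once. For bounded errors, we use instead a maximal inequality for random convolutions with only one logarithm.

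Section 2 contains the construction and the theorems. Section 3 collects the lemmas, and Section 4 proves the theorems.

## 2 Main results

We work with model (1.1) under the following conditions.

(a) The real sequence $\{\varepsilon_i,\ i\ge1\}$ is strictly stationary.

(b) $g\in\mathcal H(\alpha,L)$ for some $\alpha,L>0$. This means that $g$ has $p=\lceil\alpha\rceil-1$ derivatives on $[0,1]$ and $|g^{(p)}(x)-g^{(p)}(y)|\le L|x-y|^{\alpha-p}$.

The letter $C$ stands for absolute constants, $\log$ is the natural logarithm, and $e(t)=\exp(2\pi\mathrm it)$. We write $\|\cdot\|$ for the supremum norm on $[0,1]$ and $\|\cdot\|_2$ for the Euclidean norm. Put
$$\Gamma_n=e^{5\sqrt{\log n}}.$$
Let $z_0,z_1,\dots$ be sites in the domain of $g$, and let $G=g-g(z_0)$. Under (a) only $G$ can be estimated, since a constant may be moved from $g$ to the errors.

**The design.** Stage $k\ge0$ consists of the times $2^k\le i<2^{k+1}$. Write $k=a^2+d$ with $a=\lfloor\sqrt k\rfloor$, and call the stage *active* if $2\le d\le a-1$. For an active stage, put
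$$q=2^a,\qquad N=2^{k-1},\qquad b=N/(2q^d).$$
Fix sets $B_0,B_1\subset\{0,\dots,N-1\}$ as in Lemma 3.1 below. Each has $b$ elements, and together they form a complete residue system modulo $2b$. Let
$$B_{s,c}=2^k+2bc+B_s,\qquad s\in\{0,1\},\quad c\ge0.$$
The sets $B_{s,c}$ with $c<q^d-1$ are pairwise disjoint and lie in stage $k$.

Let $\omega$ generate the multiplicative group of the field $\mathbb F_{q^d}$. List the additive cosets of $\mathbb F_q$ in $\mathbb F_{q^d}$, other than $\mathbb F_q$ itself, as $\ell_j$, $1\le j<q^{d-1}$. The sets
$$A_j=\{c:\ 0\le c<q^d-1,\ \omega^c\in\ell_j\} \tag{2.1}$$
are disjoint and have $q$ elements each. Put $x_i=z_j$ if $i\in B_{1,c}$ for some $c\in A_j$. At every other time, including all times in inactive stages, put $x_i=z_0$.

**The estimates at the sites.** Let $\psi=\arctan$. For $c\in A_j$, let $\theta_{k,c}$ be the unique root $\theta$ of
$$\sum_{i\in B_{1,c}}\psi(Y_i-\theta)=\sum_{i\in B_{0,c}}\psi(Y_i). \tag{2.2}$$
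Given $n\ge2$ and $1\le j\le n/\Gamma_n^2$, let $a$ be the largest integer with $2^{(a+1)^2}\le n$. Let $d$ be the least integer with $2^{a(d-1)}>j$, and put $k=a^2+d$. Since $\Gamma_n\ge2^{5(a+1)}$,
$$2^{a(d-2)}\le j\le2^{(a+2)^2-10(a+1)}. \tag{2.3}$$
Hence $2\le d\le a-1$, so stage $k$ is active. It is also complete by time $n$. Define $\hat G_n(z_j)$ as the $(q/2)$th smallest of the numbers $\theta_{k,c}$, $c\in A_j$, and put $\hat G_n(z_0)=0$.

The first theorem needs no smoothness, and the sites may lie in any set.

**Theorem 2.1.** *Under condition (a), for any real function $g$ on the sites, the design above satisfies almost surely, for all large $n$,*
$$|\hat G_n(z_j)-G(z_j)|\le\Gamma_n\sqrt{j/n}\qquad\text{for all }1\le j\le n/\Gamma_n^2. \tag{2.4}$$
*The exceptional null set and the random starting value of $n$ depend on $g$ only through $g(z_0)$.*

Now let the sites be $0,1,\frac12,\frac14,\frac34,\frac18,\dots$, so that $\{z_0,\dots,z_J\}=\{j/J:0\le j\le J\}$ whenever $J$ is a power of two. For $J$ a multiple of $\nu$, let $\Pi_{J,\nu}$ denote interpolation at the points $j/J$ by a polynomial of degree at most $\nu$ on each interval $[s\nu/J,(s+1)\nu/J]$.

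Take $\nu$ to be the largest power of two not exceeding $\sqrt{\log n}$. For powers of two $J\in[\nu,n/\Gamma_n^2]$, put
$$g_{n,J}=\Pi_{J,\nu}\hat G_n,\qquad\delta_J=2^\nu\Gamma_n\sqrt{J/n}.$$
Following Lepski [22], let $\hat J$ be the smallest such $J$ with $\|g_{n,J}-g_{n,J'}\|\le4\delta_{J'}$ for all such $J'\ge J$. Define $g_n=g_{n,\hat J}$, with $g_n=0$ when $n$ is too small for this definition. Neither the design nor $g_n$ depends on $\alpha$, $L$ or the law of the errors.

**Theorem 2.2.** *Under conditions (a) and (b), this design and estimator satisfy almost surely, for all large $n$,*
$$\sup_{0\le x\le1}|g_n(x)-(g(x)-g(0))|\le n^{-\alpha/(2\alpha+1)}e^{6\sqrt{\log n}}. \tag{2.5}$$
*The exceptional null set and the starting value of $n$ depend on $g$ only through $\alpha$, $L$ and $g(0)$.*

**Remark 2.1.** Put $\tilde g_n=g_n+n^{-1}\sum_{i\le n}(Y_i-g_n(x_i))$ and $\bar\varepsilon_n=n^{-1}\sum_{i\le n}\varepsilon_i$. Then
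$$\|\tilde g_n-g\|\le|\bar\varepsilon_n|+2\|g_n-G\|.$$
Thus the tails and the dependence of the errors enter the rate for $g$ itself only through the sample mean. In particular, $\tilde g_n$ is uniformly strongly consistent for all stationary ergodic errors with mean zero.

For bounded errors, the extra factor in (2.5) can be removed if we use mean square risk and allow the design to depend on $n$ and $\alpha$. Write
$$\sigma^2(m,J)=\mathbb E\max_{1\le j\le J}\frac1m\sum_{i=(j-1)m+1}^{jm}\varepsilon_i^2 .$$

**Theorem 2.3.** *Let $\alpha>0$, and put*
$$J=\lceil\alpha\rceil\left\lceil(n/\log n)^{1/(2\alpha+1)}\right\rceil,\qquad m=2\lfloor n/(2J)\rfloor.$$
*For all $n\ge n_0(\alpha)$ there are nonrandom points $x_1,\dots,x_n$ and an estimator $g_n^*$, linear in $Y_1,\dots,Y_n$, both depending only on $n$ and $\alpha$, such that under (a) and (b),*
$$\mathbb E\|g_n^*-(g-g(0))\|^2\le C_\alpha\big(L^2+\sigma^2(m,J)\big)\Big(\frac{\log n}{n}\Big)^{2\alpha/(2\alpha+1)}. \tag{2.6}$$
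*Here $C_\alpha$ depends only on $\alpha$.*

The matching lower bound is of classical type [2]. We include it because we need it for all designs and for bounded errors.

**Theorem 2.4.** *Let the errors be i.i.d., either standard normal or with density $\cos^2(\pi u/2)$ on $[-1,1]$. There is $c_1=c_1(\alpha,L)>0$ such that*
$$\inf\ \sup_{g\in\mathcal H(\alpha,L),\ g(0)=0}\mathbb P\Big\{\|\check g_n-g\|\ge c_1\Big(\frac{\log n}n\Big)^{\alpha/(2\alpha+1)}\Big\}\to1,$$
*where the infimum is over all nonrandom designs and all estimators $\check g_n$.*

**Remark 2.2.** Theorem 2.4 shows that the exponent in (2.5) is optimal. With Theorem 2.3, it also shows that the minimax risk over all stationary errors bounded by one, with the best nonrandom design, has exactly the order $(\log n/n)^{\alpha/(2\alpha+1)}$. If only $\mathbb Ee^{|\varepsilon_1|}<\infty$, the tail condition of [5, Theorem 2.3], then $\sigma^2(m,J)=O(\log^2n)$.

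**Remark 2.3.** The choice of design is essential. Take $x_i=i/n$, $\varepsilon_i=\cos(i/n+U)$ and the prior $g(x)=\cos(x+V)$, with $U,V$ independent and uniform on $[0,2\pi)$. The errors are bounded, centered, stationary and ergodic, and $g\in\mathcal H(\alpha,1)$. Exchanging $U$ and $V$ leaves the data unchanged. So for this design the minimax risk for $g-g(0)$ does not even tend to zero.

**Remark 2.4.** Our theorems do not cover the nonstationary errors allowed in [5]. The factor in (2.5) is large, so that result is of asymptotic interest. We do not know whether the factor can be replaced by a power of $\log n$ for all stationary errors.

## 3 Auxiliary results

Lemmas 3.1–3.3 serve Theorem 2.1, and Lemmas 3.4 and 3.5 serve Theorem 2.3. Random choices are used only to prove that suitable sets and weights exist. These are then fixed, without reference to the errors.

**Lemma 3.1.** *Let $N$ be a positive multiple of $2b$. There are sets $B_0,B_1\subset\{0,\dots,N-1\}$ of size $b$, whose union is a complete residue system modulo $2b$, such that every stationary sequence $\{f_t\}$ with $\mathbb Ef_0^2<\infty$ satisfies*
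$$\mathbb E\Big(\frac1b\sum_{t\in B_s}f_t-\frac1N\sum_{t=0}^{N-1}f_t\Big)^2\le\frac{C\log N}b\,\mathbb Ef_0^2,\qquad s=0,1. \tag{3.1}$$

**Proof.** For $0\le y<b$, choose independent uniform variables $\rho_y\in\{0,1\}$ and $Z_y\in\{0,\dots,N/(2b)-1\}$. Put
$$B_1=\{2y+\rho_y+2bZ_y\}_{y<b},\qquad B_0=\{2y+1-\rho_y+2bZ_y\}_{y<b}.$$
For each real $\vartheta$, the variable
$$D_s(\vartheta)=\frac1b\sum_{t\in B_s}e(t\vartheta)-\frac1N\sum_{t=0}^{N-1}e(t\vartheta)$$
is a centered average of $b$ independent variables of modulus one. By Hoeffding's inequality and a union bound, some choice gives $|D_s(\vartheta)|\le C\sqrt{(\log N)/b}$ for $s=0,1$ and all $\vartheta\in N^{-2}\mathbb Z$. Since $|D_s'|\le4\pi N$, the same bound holds for all $\vartheta$ with a larger $C$.

The left side of (3.1) equals $\int|D_s|^2\,d\mu$, where $\mu$ is the spectral measure of $t\mapsto\mathbb Ef_0f_t$. This measure has total mass $\mathbb Ef_0^2$. □

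The next lemma is the case of lines in a theorem of Dhar, Dvir and Lund. It rests on the polynomial method of [19, 20].

**Lemma 3.2.** [21, Theorem 1] *Let $d\ge2$ and $1\le m\le q$. If $S\subset\mathbb F_q^d$ contains at least $m$ points of some line in every direction, then $|S|\ge(m/2)^d$.*

The following bound replaces independence in the analysis of the medians. A union bound would give a factor of order $q^{d-1}$ in place of $4^{d+1}d\log q$.

**Lemma 3.3.** *Let $q$ be a power of two, let $d\ge2$, and define $A_j$ by (2.1). If the indicators of the events $E_0,E_1,\dots$ form a stationary sequence, then*
$$\mathbb P\Big\{\max_j\sum_{c\in A_j}\mathrm I(E_c)\ge\frac q2\Big\}\le4^{d+1}d(\log q)\,\mathbb P(E_0). \tag{3.2}$$

**Proof.** Regard $\mathbb F=\mathbb F_{q^d}$ as a vector space over $\mathbb F_q$. For $S\subset\mathbb F$, call $y\in\mathbb F^*$ *rich for $S$* if some line $v+y\mathbb F_q$ contains at least $q/2$ points of $S$. Let $p(S)$ be the proportion of rich elements in $\mathbb F^*$. We claim that
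$$p(S)\le2\cdot4^dd(\log q)\,|S|/q^d. \tag{3.3}$$

We use the random rotation argument, as in [23]. Suppose that $p=p(S)>0$, and put $R=\lceil p^{-1}d\log q\rceil\le2p^{-1}d\log q$. Choose $u_1,\dots,u_R$ independently and uniformly from $\mathbb F^*$. An element $y$ is rich for $uS$ exactly when $y/u$ is rich for $S$. The expected number of $y$ that are rich for none of the sets $u_iS$ is therefore $(q^d-1)(1-p)^R<1$. For some choice, every $y$ is rich for $\bigcup_iu_iS$. Lemma 3.2 gives $R|S|\ge(q/4)^d$, which proves (3.3).

Now take the random set
$$S=\{\omega^c:\ 0\le c<2(q^d-1),\ E_c\text{ occurs}\},$$
so that $\mathbb E|S|\le2q^d\,\mathbb P(E_0)$. Let $0\le s<q^d-1$. By stationarity, the probability in (3.2) is unchanged when every $A_j$ is replaced by $A_j+s$. The map $c\mapsto\omega^c$ sends $A_j+s$ bijectively onto the line $\omega^s\ell_j$, whose direction is $\omega^s$. So the shifted event implies that $\omega^s$ is rich for $S$. Averaging over $s$ bounds the probability by $\mathbb Ep(S)$, and (3.3) completes the proof. □

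For a complex array $F=(F_j(t))$, $1\le j\le J$, $t\in\mathbb Z_M$, define the norm
$$\|F\|_*=\min_{F=F'+F''}\Big\{\max_{j,t}|F_j'(t)|+\Big(\frac1M\sum_{j,t}|F_j''(t)|^2\Big)^{1/2}\Big\}.$$
It is unchanged when the entries are multiplied by numbers of modulus one, and taking real parts does not increase it.

The next lemma is related to restricted isometry estimates for random convolutions [24], which involve higher powers of the logarithm. Grouping coordinates by size is a familiar device in that subject; see [25].

**Lemma 3.4.** *Let $M,J\ge2$. Let the variables $\zeta_j(\xi)$, $1\le j\le J$, $\xi\in\mathbb Z_M$, have mutually independent standard normal real and imaginary parts. With probability at least $3/4$, simultaneously for all $v\in\mathbb C^M$, the array*
$$F_j(t)=\sum_\xi v(\xi)\zeta_j(\xi)e(\xi t/M)$$
*satisfies $\|F\|_*\le C\sqrt{\log(MJ)}\,\|v\|_2$.*

**Proof.** Put $P=MJ$ and $\lambda=\sqrt{\log P}$, and define the convex function
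$$\Phi(F)=\sum_{j,t}\ \sum_{u\in\{\pm1,\pm\mathrm i\}}\exp\big(\lambda\operatorname{Re}(uF_j(t))\big).$$
Let $\mathcal G$ be the set of points of $P^{-1}(\mathbb Z+\mathrm i\mathbb Z)$ in the closed unit disc. A *chain* $H$ of order $l\ge0$ consists of disjoint nonempty sets $S_0,\dots,S_l\subset\mathbb Z_M$ with $|S_r|\le2^r$, together with a function $v^\circ:S_0\cup\dots\cup S_l\to\mathcal G$. There are at most $(9P^3)^{2^{l+1}}\le P^{10\cdot2^l}$ chains of order $l$. Let $H^-$ denote $H$ with its last set removed.

We attach a random array $F^H$ to every chain by induction on $l$, with $F^{H^-}=0$ when $l=0$. For $y\in\mathbb C^{J\times S_l}$, put
$$(T_Hy)_j(t)=\sum_{\xi\in S_l}v^\circ(\xi)y_j(\xi)e(\xi t/M),\qquad V_H=\sum_{\xi\in S_l}|v^\circ(\xi)|^2,$$
and consider the closed convex set
$$D_H=\big\{y:\ \Phi(F^{H^-}+T_Hy)\le2e^{\lambda^2V_H/2}\,\Phi(F^{H^-})\big\}.$$
If $y$ has independent standard normal real coordinates, each $\operatorname{Re}(u(T_Hy)_j(t))$ is $N(0,V_H)$. Markov's inequality thus shows that $D_H$ has Gaussian measure at least $1/2$. Let $y^H$ be the point of $D_H$ nearest to $\zeta|_{S_l}$, and set $F^H=F^{H^-}+T_Hy^H$.

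By induction, $D_H$ depends only on the variables $\zeta_j(\xi)$ with $\xi\in S_0\cup\dots\cup S_{l-1}$. It is therefore independent of $\zeta|_{S_l}$. A standard Gaussian vector lies at distance more than $\rho$ from a given set of measure at least $1/2$ with probability at most $e^{-\rho^2/2}$ [26]. Consequently,
$$\|\zeta|_{S_l}-y^H\|_2^2\le26\cdot2^l\log P\quad\text{for all }l\text{ and all chains }H\text{ of order }l, \tag{3.4}$$
except with probability at most $\sum_{l\ge0}P^{-3\cdot2^l}\le1/8$. Also, $\sum_{j,\xi}|\zeta_j(\xi)|^2\le16P$ with probability at least $7/8$. Suppose that both events occur.

By homogeneity we may assume $\|v\|_2=1$. Round the real and imaginary parts of $v$ towards zero to obtain $v^\circ\in\mathcal G^M$. Then $\|v^\circ\|_2\le1$ and $|v-v^\circ|\le\sqrt2/P$. Rank the frequencies by decreasing $|v^\circ|$, and let $S_l$ consist of those with ranks in $[2^l,2^{l+1})$. This gives nested chains $H_0,\dots,H_{l_0}$ with $2^{l_0}\le M$.

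Put $F'=F^{H_{l_0}}$. The definition of $D_H$ and the identity $\Phi(0)=4P$ give
$$\Phi(F')\le2^{l_0+1}e^{\lambda^2/2}\cdot4P\le8P^{5/2}.$$
Hence $\max|F'_j(t)|\le\sqrt2\lambda^{-1}\log\Phi(F')\le C\sqrt{\log P}$.

For $F''=F-F'$, Parseval's identity and (3.4) give
$$\frac1M\sum_{j,t}|F_j''(t)|^2\le52\log P\sum_{l=0}^{l_0}2^l\max_{S_l}|v^\circ|^2+\frac{64}P.$$
For $l\ge1$, the ranking implies $2^l\max_{S_l}|v^\circ|^2\le2\sum_{S_{l-1}}|v^\circ|^2$. So the sum over $l$ is at most $3$, and the lemma follows. □

**Lemma 3.5.** *There is an absolute constant $C_0$ with the following property. If $J\ge2$, $m$ is even and $m\ge C_0\log(mJ)$, then there are real weights $w_j(i)$, $1\le j\le J$, $0\le i<m$, with*
$$\sum_iw_j(i)=0,\qquad\sum_i|w_j(i)|\ge m/4, \tag{3.5}$$
*such that every stationary sequence satisfies*
$$\mathbb E\max_{j\le J}\Big|\sum_{i=0}^{m-1}w_j(i)\,\varepsilon_{(j-1)m+1+i}\Big|^2\le Cm\log(mJ)\,\sigma^2(m,J). \tag{3.6}$$

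**Proof.** Apply Lemma 3.4 with $M=2m$, and put
$$\gamma_j(i)=M^{-1/2}\sum_\xi\zeta_j(\xi)e(-\xi i/M).$$
The variables $\operatorname{Re}\gamma_j(i)$ are independent and standard normal. On the event of that lemma, Parseval's identity gives
$$\Big\|\Big(\sum_{i\in\mathbb Z_M}\gamma_j(i)f(t+i)\Big)_{j,t}\Big\|_*\le C\sqrt{\log(mJ)}\,\|f\|_2\qquad\text{for all }f:\mathbb Z_M\to\mathbb C. \tag{3.7}$$

Let $\tau(i)=(2/m)\min(i,m-i)$ for $0\le i<m$, and $\tau(i)=0$ for $m\le i<M$. Then $\sum_i\tau(i)=m/2$. The function $\tau$ is $2/m$ times the convolution of the indicators of two intervals of $m/2$ integers. Hence $\tau(i)=\sum_\xi\beta_\xi e(\xi i/M)$ with $\sum_\xi|\beta_\xi|\le1$. Apply (3.7) to the functions $f(\cdot)e(\xi\,\cdot/M)$ and use the triangle inequality. This shows that (3.7) also holds with $\tau\gamma_j$ in place of $\gamma_j$.

Define
$$\mu_j=\frac2m\sum_i\tau(i)\operatorname{Re}\gamma_j(i),\qquad w_j=\tau\cdot(\operatorname{Re}\gamma_j-\mu_j).$$
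Each $\mu_j$ is centered normal with variance at most $2/m$. Thus $\max_j|\mu_j|\le C\sqrt{\log(mJ)/m}$ with probability at least $7/8$. The sum $\sum_i\tau(i)|\operatorname{Re}\gamma_j(i)|$ has mean $m/\sqrt{2\pi}>0.39m$ and is a $\sqrt m$-Lipschitz function of standard normal variables. If $C_0$ is large, it exceeds $m/3$ for all $j$ with probability at least $7/8$.

Fix an outcome in all three events. For $C_0$ large, (3.5) holds. For real $f$, put $W_jf(t)=\sum_iw_j(i)f(t+i)$. The term containing $\mu_j$ is bounded by $|\mu_j|\sqrt m\|f\|_2$, so
$$\|Wf\|_*\le C\sqrt{\log(mJ)}\,\|f\|_2. \tag{3.8}$$

Now let $f_s(i)=\varepsilon_{(s-1)m+1+i}$ for $0\le i<2m$ and $1\le s<2J$. For $0\le t<m$, no reduction modulo $M$ occurs in $W_jf_s(t)$. By stationarity, the left side of (3.6) is therefore the expectation of
$$\frac1{Jm}\sum_{u=0}^{J-1}\sum_{t=0}^{m-1}\max_j|W_jf_{j+u}(t)|^2.$$
For each realization, decompose $Wf_s=F_s'+F_s''$ according to (3.8). The last display is at most
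$$2\max_{s,j,t}|F'_{s,j}(t)|^2+\frac2{Jm}\sum_{s<2J}\sum_{j,t}|F''_{s,j}(t)|^2\le C\log(mJ)\max_{s<2J}\|f_s\|_2^2.$$
Finally, $\mathbb E\max_{s<2J}\|f_s\|_2^2\le4m\sigma^2(m,J)$ by stationarity. □

**Lemma 3.6.** *Let $G\in\mathcal H(\alpha,L)$, let $\nu\ge\lceil\alpha\rceil$, and let $J$ be a multiple of $\nu$. If $|y(j/J)-G(j/J)|\le\delta$ for $0\le j\le J$, then*
$$\|\Pi_{J,\nu}y-G\|\le2^\nu\delta+2^{\nu+1}L(\nu/J)^\alpha.$$

**Proof.** The $i$th Lagrange polynomial for the nodes $0,\dots,\nu$ is bounded on $[0,\nu]$ by $\binom\nu i$. So interpolation has norm at most $2^\nu$. On each interval of length $\nu/J$, the function $G$ is within $L(\nu/J)^\alpha$ of a Taylor polynomial, and interpolation reproduces that polynomial. □

## 4 Proof of main results

**Proof of Theorem 2.1.** Put $\eta_i=g(z_0)+\varepsilon_i$. This is a stationary sequence. Fix an active stage $k$. For $c\ge0$ and real $u$, define
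$$\Psi_{s,c}(u)=\frac1b\sum_{i\in B_{s,c}}\psi(\eta_i-u),\qquad\Psi_c(u)=\frac1N\sum_{t=0}^{N-1}\psi(\eta_{2^k+2bc+t}-u).$$
By (2.2), for $c\in A_j$ the error $\theta_{k,c}-G(z_j)$ is the root of the strictly decreasing function
$$u\mapsto\Psi_{1,c}(u)-\Psi_{0,c}(0). \tag{4.1}$$

Let $u_k=4^a/\sqrt b$. Let $E_c$ be the event that at least one of
$$|\Psi_{0,c}(0)-\Psi_c(0)|,\qquad|\Psi_{1,c}(u_k)-\Psi_c(u_k)|,\qquad|\Psi_{1,c}(-u_k)-\Psi_c(-u_k)|$$
exceeds $u_k/k$. The indicators of these events are stationary in $c$. Since $\psi$ is bounded, Lemma 3.1 and Chebyshev's inequality give
$$\mathbb P(E_0)\le\frac{Ck^2\log N}{bu_k^2}\le Ck^316^{-a}.$$
We have $4^{d+1}d\log q\le4^ak$, so Lemma 3.3 yields
$$\mathbb P\Big\{\max_j\sum_{c\in A_j}\mathrm I(E_c)\ge q/2\Big\}\le Ck^44^{-a}.$$
This is summable in $k$, because $a>\sqrt k-1$. By the Borel–Cantelli lemma, almost surely, for all large active $k$,
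$$\text{fewer than }q/2\text{ of the events }E_c,\ c\in A_j,\text{ occur, for every }j. \tag{4.2}$$

Next we bound the slope of $\Psi_c$ from below. Put $h(x)=(1+(|x|+1)^2)^{-1}$. For $0<u\le1$,
$$\psi(x)-\psi(x-u)\ge uh(x),\qquad\psi(x+u)-\psi(x)\ge uh(x).$$
By Birkhoff's theorem, $n^{-1}\sum_{i\le n}h(\eta_i)$ converges almost surely to $\kappa=\mathbb E(h(\eta_1)\mid\mathcal I)$, where $\mathcal I$ is the invariant $\sigma$-field. Since $h>0$, we have $\kappa>0$ almost surely. Taking differences of partial sums, we see that the averages of $h(\eta_i)$ over $N=2^{k-1}$ consecutive times in stage $k$ tend to $\kappa$, uniformly in the starting time. For large $k$ they all exceed $2/k$.

Thus, almost surely, for all large active $k$ with $u_k\le1$ and all $c<q^d-1$,
$$\Psi_c(u_k)<\Psi_c(0)-\frac{2u_k}k,\qquad\Psi_c(-u_k)>\Psi_c(0)+\frac{2u_k}k.$$
If $E_c$ does not occur, it follows that
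$$\Psi_{1,c}(u_k)<\Psi_{0,c}(0)<\Psi_{1,c}(-u_k),$$
so the root of (4.1) lies in $(-u_k,u_k)$. By (4.2), for every $j$, more than half of the numbers $\theta_{k,c}$, $c\in A_j$, are within $u_k$ of $G(z_j)$. The same is then true of their $(q/2)$th smallest member.

It remains to evaluate $u_k$ at the stage used for $\hat G_n(z_j)$. By (2.3), $q^d\le4^aj$. Also $k-2\ge a^2$ and $n<2^{(a+2)^2}$. Hence
$$b=\frac{2^{k-2}}{q^d}\ge\frac n{2^{6a+4}j},\qquad u_k\le2^{5a+2}\sqrt{j/n}\le\Gamma_n\sqrt{j/n}\le1.$$
Since $k\ge a^2\to\infty$ uniformly in $j$, this proves (2.4). All the events used involve $g$ only through $\{\eta_i\}$, which gives the last assertion. □

**Proof of Theorem 2.2.** Let $J_*$ be the least power of two with $J_*\ge n^{1/(2\alpha+1)}$. Take $n$ so large that (2.4) holds and
$$\lceil\alpha\rceil\le\nu\le J_*\le n/\Gamma_n^2,\qquad2L\nu^\alpha\le\Gamma_n.$$
For $J\ge J_*$ we have $J^{-\alpha}\le\sqrt{J/n}$. Theorem 2.1 and Lemma 3.6 therefore give
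$$\|g_{n,J}-G\|\le\delta_J+2^{\nu+1}L\nu^\alpha J^{-\alpha}\le2\delta_J$$
for all powers of two $J\in[J_*,n/\Gamma_n^2]$. So $J_*$ satisfies the condition defining $\hat J$, and $\hat J\le J_*$. Consequently,
$$\|g_n-G\|\le\|g_{n,\hat J}-g_{n,J_*}\|+\|g_{n,J_*}-G\|\le6\delta_{J_*}\le6\sqrt2\,2^{\sqrt{\log n}}\,\Gamma_n\,n^{-\alpha/(2\alpha+1)}.$$
For large $n$, this implies (2.5). □

**Proof of Theorem 2.3.** For $n\ge n_0(\alpha)$ we have $J\ge2$ and $m\ge C_0\log(mJ)$. Take the weights of Lemma 3.5. At time $(j-1)m+1+i$, where $0\le i<m$, observe at $j/J$ if $w_j(i)>0$ and at $0$ otherwise. Observe at $0$ at any remaining times.

Let $R_j=\sum_i\max(w_j(i),0)$. By (3.5), $R_j\ge m/8$. Put $y(0)=0$ and
$$y(j/J)=\frac1{R_j}\sum_iw_j(i)Y_{(j-1)m+1+i}.$$
Since the weights sum to zero,
$$y(j/J)=g(j/J)-g(0)+\frac1{R_j}\sum_iw_j(i)\varepsilon_{(j-1)m+1+i}.$$
Define $g_n^*=\Pi_{J,\lceil\alpha\rceil}y$. Lemmas 3.5 and 3.6 give
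$$\mathbb E\|g_n^*-(g-g(0))\|^2\le C_\alpha\Big(\frac{\log n}m\,\sigma^2(m,J)+L^2J^{-2\alpha}\Big).$$
Substituting the values of $m$ and $J$ proves (2.6). □

**Proof of Theorem 2.4.** Let $f$ be either of the two densities. Then $\int((\sqrt f)')^2\le\pi^2/4$, and so, for $|u|\le1/2$,
$$\int\sqrt{f(x)f(x-u)}\,dx\ge1-\pi^2u^2/8\ge e^{-2u^2}. \tag{4.3}$$

Put $J=\lceil(n/\log n)^{1/(2\alpha+1)}\rceil$ and fix a design. At least $J$ of the $2J$ intervals $(s/(2J),(s+1)/(2J))$ contain at most $n/J$ design points each, counted with multiplicity. Select $J$ of them. Let $\varphi$ be smooth and supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi(1/2)=1$. On each selected interval, independently with probability $1/2$, place the bump $\delta\varphi(2Jx-s)$, where $\delta=c_0J^{-\alpha}$. If $c_0=c_0(\alpha,L)\le1/2$ is small enough, all the resulting functions lie in $\mathcal H(\alpha,L)$, and $4c_0^2<1/(2\alpha+1)$. All of them vanish at $0$.

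An estimator with uniform error less than $\delta/2$ determines which bumps are present. The Bayes error for a single bump is at least one quarter of the squared Hellinger affinity. By (4.3), it is at least
$$\tfrac14e^{-4n\delta^2/J}\ge\tfrac14n^{-4c_0^2}.$$
The prior and the likelihood both factor over the intervals. The probability of deciding all $J$ bumps correctly is thus at most $\exp(-\frac14Jn^{-4c_0^2})$. This bound does not depend on the design or the estimator, and it tends to zero. Since $\delta$ has the order $(\log n/n)^{\alpha/(2\alpha+1)}$, the theorem follows. □

## References

[1] M. B. Priestley and M. T. Chao, *Non-parametric function fitting*, J. Roy. Statist. Soc. Ser. B **34** (1972), 385–392.

[2] C. J. Stone, *Optimal global rates of convergence for nonparametric regression*, Ann. Statist. **10** (1982), 1040–1053.

[3] L. Tran, G. Roussas, S. Yakowitz, and B. Truong Van, *Fixed-design regression for linear time series*, Ann. Statist. **24** (1996), 975–991.

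[4] H. Y. Liang and B. Y. Jing, *Asymptotic properties for estimates of nonparametric regression models based on negatively associated sequences*, J. Multivariate Anal. **95** (2005), 227–245.

[5] Y. Chen, *Strong consistency of regression function estimator with martingale difference errors*, Open Math. **19** (2021), 1056–1068.

[6] D. H. Matsuoka and H. da Silva Torrent, *Uniform convergence of kernel averages under fixed design with heterogeneous dependent data*, arXiv:2603.04681 (2026).

[7] A. Lovas and M. Tukora, *Robust nonparametric methods for α-mixing sequences via median-of-means*, arXiv:2610.15974 (2026).

[8] P. Hall and J. D. Hart, *Nonparametric regression with long-range dependence*, Stochastic Process. Appl. **36** (1990), 339–351.

[9] S. Csörgő and J. Mielniczuk, *Random-design regression under long-range dependent errors*, Bernoulli **5** (1999), 209–224.

[10] S. Efromovich, *How to overcome the curse of long-memory errors*, IEEE Trans. Inform. Theory **45** (1999), 1735–1741.

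[11] Y. Yang, *Nonparametric regression with dependent errors*, Bernoulli **7** (2001), 633–655.

[12] J. Bourgain, H. Furstenberg, Y. Katznelson, and D. S. Ornstein, *Appendix on return-time sequences*, Publ. Math. Inst. Hautes Études Sci. **69** (1989), 42–45.

[13] P. J. Bickel and A. M. Herzberg, *Robustness of design against autocorrelation in time I*, Ann. Statist. **7** (1979), 77–95.

[14] J. Kiefer and H. P. Wynn, *Optimum and minimax exact treatment designs for one-dimensional autoregressive error processes*, Ann. Statist. **12** (1984), 431–450.

[15] R. H. Dicke, *The measurement of thermal radiation at microwave frequencies*, Rev. Sci. Instrum. **17** (1946), 268–275.

[16] P. J. Huber, *Robust estimation of a location parameter*, Ann. Math. Statist. **35** (1964), 73–101.

[17] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

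[18] A. P. Calderón, *Ergodic theory and translation-invariant operators*, Proc. Natl. Acad. Sci. USA **59** (1968), 349–353.

[19] Z. Dvir, *On the size of Kakeya sets in finite fields*, J. Amer. Math. Soc. **22** (2009), 1093–1097.

[20] Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan, *Extensions to the method of multiplicities, with applications to Kakeya sets and mergers*, SIAM J. Comput. **42** (2013), 2305–2328.

[21] M. Dhar, Z. Dvir, and B. Lund, *Simple proofs for Furstenberg sets over finite fields*, Discrete Anal. (2021), Paper No. 22; arXiv:1909.03180.

[22] O. V. Lepski, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl. **35** (1991), 454–466.

[23] J. S. Ellenberg, R. Oberlin, and T. Tao, *The Kakeya set and maximal conjectures for algebraic varieties over finite fields*, Mathematika **56** (2010), 1–25.

[24] F. Krahmer, S. Mendelson, and H. Rauhut, *Suprema of chaos processes and the restricted isometry property*, Comm. Pure Appl. Math. **67** (2014), 1877–1904.

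[25] I. Haviv and O. Regev, *The restricted isometry property of subsampled Fourier matrices*, in: Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics, vol. 2169, Springer, Cham, 2017, pp. 163–179.

[26] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, Providence, 2001.
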